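# Nesterov's High-Resolution ODE Beats Heavy Ball at Every Friction on Ridge-Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

High-resolution ODEs distinguish Nesterov's accelerated gradient method (NAG) from the heavy ball method (HB) by a Hessian term. For a ReLU network, the Hessian carries a Dirac mass on each activation boundary, and existing ODE analyses of over-parameterized training set this mass to zero. We ask what it does. Consider a wide, randomly initialized two-layer network with a ridge penalty of weight $\mu$ on the distance to initialization. At the standard friction, we prove that the error of HB is $\Theta(e^{-\frac43\sqrt\mu t})$ for almost every initial state near the initialization. The error of NAG is $O(e^{-2\sqrt\mu t})$ for every initial state. The gap does not shrink as the step size parameter tends to zero, and in that limit no friction takes the exponent of HB above $\sqrt{2\mu}$. The cause is that order $\sqrt m$ of the $m$ neurons converge to activation boundaries, where NAG stops them in finite time and HB never does. If the Dirac mass is deleted, NAG loses this gain.

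## 1 Introduction

HB [Polyak, 1964] and NAG [Nesterov, 1983] are the two standard ways to add momentum to gradient descent. They have the same limiting ODE. Their high-resolution ODEs [Shi et al., 2022] differ by the Hessian times the velocity, multiplied by the square root of the step size $s$.

Liu et al. [2024] used these ODEs to compare the methods on over-parameterized two-layer ReLU networks. In units of $\sqrt\mu$, where $\mu$ bounds the curvature from below, they state a decay exponent of $2-\sqrt2\approx0.586$ for HB and one between $0.586$ and $0.614$ for NAG. Both statements are upper bounds on the loss, so they do not show that HB is slower. Their difference also vanishes as $s\to0$.

That analysis, following Bu et al. [2021], discards the second derivative of the ReLU because it vanishes almost everywhere. But this derivative is a Dirac mass, and the NAG equation contains the Hessian explicitly. Each time a neuron meets an activation boundary, NAG gives it an impulse and HB does not. Can these impulses change the rate of convergence?

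The impulses are proportional to the residual, so they fade when the network interpolates. Under a ridge penalty the residual has a nonzero limit, and we show that the impulses then determine the rate. Our contributions are the following.

- We find the exact decay exponent of HB for every friction, on every dataset with non-parallel inputs, at polynomial width. At the standard friction it is two thirds of what the linearized network predicts.
- We prove that NAG attains the exponent $2\sqrt\mu$ along every trajectory, at every width, however small $s>0$ is. It is therefore faster than HB by a factor of at least $3/2$ at equal parameters. It is faster than HB at every friction when $\mu s<4/9$.
- We show that the Dirac mass is responsible. Without it, the exponent of NAG is at most that of HB plus $O(\sqrt s)$.

The results concern the ODEs and are asymptotic in time.

## 2 Related Works

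### 2.1 Momentum methods

Near a smooth minimum with smallest curvature $\mu$, tuned HB has exponent $2\sqrt\mu$ [Polyak, 1964]. Without smoothness, Aujol et al. [2022] found the worst-case exponent over quasi-strongly convex functions. It is $\sqrt{2\mu}$ at the best friction and $\frac43\sqrt\mu$ at the standard one; see also Moucer et al. [2023]. Our exponent for HB is this worst-case exponent, and our upper bound adapts their Lyapunov function. The new point is that the worst case is the typical case on a wide network. In discrete time, Lessard et al. [2016] and Goujaud et al. [2025] constructed smooth functions on which HB cycles.

Alvarez et al. [2002] rewrote Hessian damping as a first-order system. Attouch et al. [2012] used that form for nonsmooth potentials and interpreted it as an inelastic shock law. Castera et al. [2021] applied it to neural networks, with rates expressed through Łojasiewicz exponents. We use their notion of solution. For smooth strongly convex functions, Wang and Peypouquet [2025] obtain up to twice Nesterov's exponent from Hessian damping.

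| | Objective | HB | NAG |
|---|---|---|---|
| Shi et al. [2022] | smooth, strongly convex | $\ge1/4$ | $\ge1/4$ |
| Aujol et al. [2022] | quasi-strongly convex | $4/3$ in the worst case | – |
| Liu et al. [2024] | ReLU network | $\ge0.586$ | $\ge\rho$, with $\rho\le0.614$ |
| **This work** | ReLU network with ridge | $=4/3$ | $\ge2$ |

*Table 1: Decay exponents at friction $2\sqrt\mu$, in units of $\sqrt\mu$. In the third row $\mu$ is half the least kernel eigenvalue. In the last row it is the ridge weight.*

### 2.2 Neural Tangent Kernel

The neural tangent kernel [Jacot et al., 2018] yields convergence proofs for gradient descent [Du et al., 2019], HB [Wang et al., 2021] and NAG [Liu et al., 2022; Liao and Kyrillidis, 2024]. None of these works gives a lower bound for HB. Penalizing the distance to initialization corresponds to kernel ridge regression [Hu et al., 2020]. Non-differentiable local minima of ReLU networks were studied for the hinge loss by Laurent and von Brecht [2018].

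## 3 Preliminary

### 3.1 Problem setting

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with labels $y_i$, and let $\sigma(z)=\max\{z,0\}$. The signs $a_r\in\{\pm1\}$ are fixed, and $W=(w_1,\dots,w_m)\in\mathbb R^{md}$ is trained. Given $\mu>0$ and an *anchor* $\bar W$, set

$$
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\langle w_r,x_i\rangle),\qquad \Delta=f-y,\qquad L(W)=\frac12\|\Delta\|^2+\frac\mu2\|W-\bar W\|^2 .
$$

We call the hyperplanes $\{\langle w_r,x_i\rangle=0\}$ *kinks*. *Gates* at $W$ are numbers $\theta_{ri}$ equal to $1$ if $\langle w_r,x_i\rangle>0$, equal to $0$ if $\langle w_r,x_i\rangle<0$, and arbitrary in $[0,1]$ otherwise. Define

$$
(J_\theta u)_i=\frac1{\sqrt m}\sum_r a_r\theta_{ri}\langle u_r,x_i\rangle,\qquad 
\mathcal D(W)=\{J_\theta^\top\Delta+\mu(W-\bar W):\theta\text{ gates at }W\}.
$$

A point is *critical* if $0\in\mathcal D(W)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So along any absolutely continuous curve, for almost every $t$,

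$$
\tfrac{d}{dt}L(W)=\langle g,\dot W\rangle\quad\text{for all }g\in\mathcal D(W).\tag{1}
$$

Fix a point $W^*$ with residual $\Delta^*$. Let $\psi(u)$ be the one-sided derivative of $f$ at $W^*$ in the direction $u$, and put

$$
P(u)=\langle\Delta^*,\psi(u)\rangle+\mu\langle W^*-\bar W,u\rangle,\qquad Q(u)=\tfrac12\|\psi(u)\|^2+\tfrac\mu2\|u\|^2 .
$$

These functions are positively homogeneous of degrees one and two.

**Lemma 1.** *There is $\kappa_0>0$ such that, for all small $u$ and all $g\in\mathcal D(W^*+u)$,*

$$
L(W^*+u)-L(W^*)=P+Q,\qquad \langle g,u\rangle=P+2Q,\qquad P\ne0\ \Rightarrow\ \|g\|\ge\kappa_0 .
$$

*The critical points have no accumulation point, and every local minimizer is critical.*

Let $N_r\subset\mathbb R^{md}$ consist of the perturbations of $w_r$ alone that lie in $\operatorname{span}\{x_i:\langle w_r^*,x_i\rangle=0\}$. Neuron $r$ is **free** at $W^*$ if $N_r=\{0\}$. It is **pinned** if $N_r\neq\{0\}$ and $P>0$ on $N_r\setminus\{0\}$. A pinned neuron sits at the bottom of a V-shaped well.

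Suppose $N$ is a sum of some of the spaces $N_r$, the point $W=W^*+u$ is near $W^*$, and $z=\Pi_Nu$ is the orthogonal projection. For the neurons involved, $\langle z_r,x_i\rangle=\langle w_r,x_i\rangle$ whenever $\langle w_r^*,x_i\rangle=0$, and their other gates are constant. Hence, for all gates $\theta$ at $W$,

$$
J_\theta z=\psi(z),\qquad \tfrac{d}{dt}\psi(z)=J_\theta\dot z\quad\text{a.e. along curves}.\tag{2}
$$

### 3.2 Continuous view of momentum methods

For $\alpha,s>0$, let $b=2\sqrt\alpha$ be the friction and let $c=1+\sqrt{\alpha s}$. The standard choice is $\alpha=\mu$. The high-resolution ODEs are

$$
\ddot W+b\dot W+h\nabla^2L(W)\dot W+c\nabla L(W)=0,
$$

with $h=0$ for HB and $h=\sqrt s$ for NAG. The Hessian term equals $h\frac{d}{dt}\nabla L(W)$. Substituting $Y=\dot W+h\nabla L$ gives a form that remains meaningful for the ReLU and retains the Dirac mass:

$$
\dot W=Y-hg,\qquad \dot Y=-b\dot W-cg,\qquad g\in\mathcal D(W).\tag{3}
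$$

A solution is an absolutely continuous pair $(W,Y)$ satisfying (3) almost everywhere. For NAG we assume $\alpha s<1$, so that $c-bh>0$ for both methods.

**Lemma 2.** *From every initial state, (3) has a solution on $[0,\infty)$. Along every solution, $(c-bh)L(W)+\frac12\|Y\|^2$ is non-increasing, $Y\to0$, and $W$ converges to a critical point $W^*$.*

Because the loss oscillates, we measure its envelope

$$
\operatorname{err}(t)=\sup_{\tau\ge t}\big(L(W(\tau))-L(W^*)\big).
$$

Constants $C,\kappa>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$ as $t\to\infty$, may depend on everything except $t$.

## 4 Main results

### 4.1 Convergence analysis of HB

Define

$$
\rho_{HB}=\begin{cases}2b/3,&2b^2\le9c\mu,\\ b-\sqrt{b^2-4c\mu},&2b^2>9c\mu.\end{cases}
$$

Equivalently, $\rho_{HB}/2$ is the largest $\gamma$ such that

$$
\gamma\le b/3,\qquad\gamma(b-\gamma)\le c\mu.\tag{4}
$$

Let $\phi=\min_{i\ne j}\sqrt{1-\langle x_i,x_j\rangle^2}$, with $\phi=1$ if $n=1$. Let $\mathcal U$ be the set of states with $L(W)+\frac12\|Y\|^2<4L(\bar W)$. It is an open neighborhood of $(\bar W,0)$ whenever $L(\bar W)>0$.

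**Theorem 1.** *Let $|y_i|\le1$, $\phi>0$, $0<\mu\le1$, $0<p<1$, and*

$$
m\ge C_0\frac{n^5}{p^3\mu^2\phi^2}
$$

*for an absolute constant $C_0$. Draw $\bar w_r\sim\mathcal N(0,I_d)$ and uniform signs $a_r$ independently. With probability at least $1-p$, the following holds for all $\alpha,s>0$. For Lebesgue almost every initial state in $\mathcal U$, HB has a unique solution, and*

$$
\operatorname{err}(t)=\Theta(e^{-\rho_{HB}t}).
$$

*In particular, the exponent is exactly $\frac43\sqrt\alpha$ for every $\alpha\le\mu$.*

**Remark 1.** Linearizing the network makes $L$ a quadratic with curvature at least $\mu$. For $\alpha\le\mu$, every mode of HB is then underdamped and the exponent is $2\sqrt\alpha$. So the linearized model gives the wrong exponent at every large finite width.

**Remark 2.** The theorem applies almost surely to the usual initial state $(\bar W,0)$ after an arbitrarily small random perturbation with a density. It makes no claim about the unperturbed state.

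The proof has three steps.

1. Every critical point that HB can reach has pinned neurons.
2. HB contracts phase volume at a finite rate, so almost no trajectory brings a neuron to rest on a kink.
3. A neuron moving in a V-shaped well loses energy at rate at most $2b/3$.

The first step involves no dynamics.

**Lemma 3.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-p$. We have $L(\bar W)>0$. Every critical point with $L(W^*)\le4L(\bar W)$ has at least $p\sqrt m/(1536n)$ pinned neurons. At most $10n^{5/2}\sqrt m/(\mu\sqrt p)\le m/4$ of its neurons are not free.*

For the second step, let $\Sigma$ be the set of states $(W,\dot W)$ for which $W$ lies on two distinct kinks, or $W$ and $\dot W$ lie on the same kink. We allow a matrix friction for later use.

**Lemma 4.** *Consider $\ddot W+B(W)\dot W+cg=0$ with $g\in\mathcal D(W)$. Suppose $B$ is bounded, positive semidefinite and constant on each open cell cut out by the kinks. For almost every initial state, the solution is unique and never meets $\Sigma$. For any fixed null set of states, almost every solution avoids it at all integer times.*

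The third step is a form of the virial theorem. Friction acts on kinetic energy. On average this is half of the energy in a parabolic well, but only a third in a V-shaped one.

**Lemma 5.** *Let $z$, $\dot z$ and a scalar function $U$ be locally Lipschitz. Suppose that, for almost all large $t$,*

$$
\ddot z+B(t)\dot z+\xi=0,\qquad\|B\|\le b',\qquad\langle\xi,z\rangle=U,\qquad|\dot U-\langle\xi,\dot z\rangle|\le\epsilon(t)\|z\|,
$$

*and $\kappa\|z\|\le U\le C\|z\|$. Suppose also that $\epsilon$ and $\|\dot z\|$ are integrable, and that $(z,\dot z)$ tends to zero but never vanishes. Then $\int_t^\infty\|\dot z\|^2\ge\kappa'e^{-2b't/3}$ for some $\kappa'>0$ and all large $t$.*

Lemmas 4 and 5 lead to a statement that needs no over-parameterization.

**Lemma 6.** *For any data, width, signs and anchor, every solution of HB has $\operatorname{err}(t)=O(e^{-\rho_{HB}t})$. For almost every initial state, $\operatorname{err}(t)=\Theta(e^{-\rho_{HB}t})$ provided that either*

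- *$2b^2\le9c\mu$ and the limit $W^*$ has a pinned neuron, or*
- *$2b^2>9c\mu$ and the limit $W^*$ has more than $n$ free neurons.*

All lemmas are proved in the supplementary materials. To deduce Theorem 1, note that $c\ge1$. By Lemma 2, a solution from $\mathcal U$ therefore has $L(W^*)<4L(\bar W)$. By Lemma 3, $W^*$ has a pinned neuron and more than $n$ free ones. Lemmas 4 and 6 finish the proof. ∎

### 4.2 Convergence analysis of NAG

**Theorem 2.** *Take any data, width, signs and anchor. Let $0<\alpha\le\mu$ and $0<s<1/\alpha$. Every solution of NAG satisfies*

$$
|L(W(t))-L(W^*)|=O(e^{-2\sqrt\alpha t}).
$$

*If neuron $r$ is pinned at $W^*$, then $\Pi_{N_r}(W(t)-W^*)=0$ for all large $t$.*

**Remark 3.** The theorem assumes neither uniqueness of the solution nor any nondegeneracy of $W^*$. At $\alpha=\mu$ the exponent cannot be improved in general. If the inputs do not span $\mathbb R^d$, the orthogonal components solve a linear equation with roots $-\sqrt\mu$ and $-\sqrt\mu-\mu\sqrt s$.

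**Corollary 1.** *In the setting of Theorem 1, with $\mu s<1$, compare almost any HB solution from $\mathcal U$ with any NAG solution.*

1. *At equal parameters $\alpha\le\mu$ and $s$, the exponent of NAG is at least $3/2$ times that of HB.*
2. *For every $\alpha>0$, we have $\rho_{HB}\le\sqrt{2\mu}+\frac32\mu\sqrt s$. If $\mu s<4/9$, then NAG with $\alpha=\mu$ has a strictly larger exponent than HB with any $\alpha$.*

*Proof.* Part 1 follows from Theorems 1 and 2. For part 2, write $\rho=\rho_{HB}=2\gamma$ and $c=1+b\sqrt s/2$. By (4), $b(\gamma-\mu\sqrt s/2)\le\mu+\gamma^2$. If $\rho>\mu\sqrt s$, then $b\ge3\gamma$ gives

$$
\rho^2\le2\mu+\tfrac32\mu\sqrt s\,\rho .
$$

This inequality is trivial if $\rho\le\mu\sqrt s$. It implies the stated bound, and it excludes $\rho\ge2\sqrt\mu$ when $\mu s<4/9$. ∎

**Remark 4.** Each method is measured against its own limit. By Lemma 1, a global minimizer $W^*$ is a strict local minimizer and an isolated critical point. By Lemma 2, both methods converge to it from all states near $(W^*,0)\in\mathcal U$. For those states, Corollary 1 compares true optimality gaps.

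### 4.3 Convergence analysis of NAG without the Dirac mass

Setting $\sigma''=0$, as Liu et al. [2024] do, turns the NAG equation into

$$
\ddot W+b\dot W+\sqrt s\,(J_\theta^\top J_\theta+\mu I)\dot W+cg=0.\tag{5}
$$

**Theorem 3.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-p$. Let $W^*$ be a local minimizer with $L(W^*)\le4L(\bar W)$, and let $K$ be its number of pinned neurons. Suppose that*

$$
\rho':=\tfrac43\sqrt\alpha+\tfrac23\sqrt s\,(\mu+nK/m)<4\sqrt\alpha .
$$

*For almost every initial state whose solution of (5) converges to $W^*$,*

$$
\limsup_{t\to\infty}e^{\rho't}\big(L(W(t))-L(W^*)\big)>0 .
$$

**Remark 5.** By Lemma 3, $K/m$ is of order $m^{-1/2}$. At $\alpha=\mu$ and large width, $\rho'$ is therefore close to $(\frac43+\frac23\sqrt{\mu s})\sqrt\mu$. The bounded part of the Hessian contributes at most the second term. The increase from $4/3$ to $2$ requires the Dirac mass.

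## 5 An example with ordinary weight decay

The separation also occurs for $\bar W=0$. Take the $2d$ inputs $\pm e_1,\dots,\pm e_d$, any positive labels, any $\mu>0$, and any network with at least one $a_r=-1$.

At a critical point, a neuron with $\langle w_r,x_i\rangle>0$ satisfies $a_r\langle w_r,x_i\rangle=-\Delta_i/(\mu\sqrt m)$. If there are $k_i$ such neurons, summing gives

$$
\Delta_i=-\frac{y_i}{1+k_i/(\mu m)}<0 .
$$

So only neurons with $a_r=+1$ can be active, and every neuron with $a_r=-1$ is at the origin. For a nonzero perturbation $z$ of such a neuron,

$$
P(z)=m^{-1/2}\sum_i|\Delta_i|\,\sigma(\langle z,x_i\rangle)>0,
$$

so it is pinned. Take $\alpha=\mu$ and $\mu s<1$. By Lemma 6, HB has exponent exactly $\frac43\sqrt\mu$ from almost every state in the whole phase space. By Theorem 2, NAG has exponent at least $2\sqrt\mu$.

## 6 Conclusion and Future Work

On a wide ReLU network with a ridge penalty, the high-resolution ODE of NAG beats that of HB by a constant factor in the exponent. The factor survives tuning of the friction and the limit $s\to0$, and it comes from the singular part of the Hessian.

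Three questions remain. The first is whether Theorem 1 holds for the unperturbed initial state. The second is how the time at which the slow rate takes over depends on the width. The third concerns the discrete algorithms. With a fixed step they do not in general converge at a kink, so a discrete comparison must treat the approach to an error floor. We make no claim about that comparison, or about the unregularized loss.

## A Supplementary materials

Along a solution that converges to $W^*$, we write $u=W-W^*$ and $L^*=L(W^*)$. We take $t$ large enough for Lemma 1 and (2) to apply.

### A.1 Proof of Lemma 1

The map $f$ is piecewise linear. So for small $u$, we have $f(W^*+u)=f(W^*)+\psi(u)$, and $J_\theta u=\psi(u)$ for all gates at $W^*+u$. Expanding $L$ gives the first identity.

Split $g=g_0+g_1$, where

$$
g_0=J_\theta^\top\Delta^*+\mu(W^*-\bar W)\in\mathcal D(W^*),\qquad g_1=J_\theta^\top\psi(u)+\mu u .
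$$

Then $\langle g_0,u\rangle=P$, $\langle g_1,u\rangle=2Q$ and $\|g_1\|\le C\|u\|$. This gives the second identity.

For fixed $u$, the possible vectors $g_0$ form a compact set that depends only on the signs of the pre-activations at $W^*+u$. There are finitely many such sets. If $P(u)\neq0$, the set omits $0$, because $\langle g_0,u\rangle=P$. Hence $\|g_0\|\ge2\kappa_0$ for a fixed $\kappa_0>0$, and $\|g\|\ge\kappa_0$ for small $u$.

If $W^*+u$ were critical for a small $u\ne0$, then $g=0$ would give $P=-2Q\neq0$, a contradiction. Since $W^*$ was arbitrary, critical points do not accumulate.

Finally, suppose $0\notin\mathcal D(W^*)$. Some $u$ has negative inner product with every element of this compact convex set. Then $P(u)<0$, so $W^*$ is not a local minimizer. ∎

### A.2 Proof of Lemma 2

Put $c'=c-bh>0$, so that $\dot Y=-bY-c'g$. The right side of (3) is upper semicontinuous with nonempty compact convex values. Such an inclusion has a local solution from every state, and solutions extend while they stay bounded [Aubin and Cellina, 1984, Chapter 2]. By (1),

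$$
\tfrac{d}{dt}\big(c'L+\tfrac12\|Y\|^2\big)=-b\|Y\|^2-c'h\|g\|^2 .
$$

As $L$ is coercive, solutions are bounded and global. Moreover $Y$, $hg$ and $\dot W$ are square integrable. Since $Y$ is Lipschitz, $Y\to0$.

Suppose $W(t_k)\to W^*$ with $t_k\to\infty$. Then $W(t_k+\cdot)\to W^*$ uniformly on $[0,1]$. The equation for $Y$ gives $\int_{t_k}^{t_k+1}g\to0$. Upper semicontinuity and convexity yield $0\in\mathcal D(W^*)$. The limit set is thus a connected set of critical points, and by Lemma 1 it is a single point. ∎

### A.3 Proof of Lemma 3

**The initial residual.** Let $\bar\Delta=f(\bar W)-y$. Since $\mathbb E\|\bar\Delta\|^2\le3n/2$, we have $\|\bar\Delta\|\le\sqrt{6n/p}$ except with probability $p/4$.

Given that $k$ neurons are active on $x_1$, the output $f_1(\bar W)$ has law $\mathcal N(0,k/m)$. Its density is below $1$ when $k\ge m/4$. So $|\bar\Delta_1|\ge p/16$ except with probability $p/8+e^{-m/8}\le p/4$. Assume both bounds from now on.

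**The scale of a critical point.** Let $W^*$ be critical with $L(W^*)\le4L(\bar W)$. Put $q=\Delta^*/(\mu\sqrt m)$ and $\omega=\|q\|_\infty$. For some gates at $W^*$,

$$
w_r^*=\bar w_r-a_r\sum_j\theta_{rj}q_jx_j,\qquad\text{so}\qquad\|w_r^*-\bar w_r\|\le n\omega.\tag{6}
$$

It follows that $|\bar\Delta_1|\le(\mu+n)\sqrt m\,\omega$. Also $\|\Delta^*\|\le2\|\bar\Delta\|$. Therefore

$$
\omega_0:=\frac{p}{32n\sqrt m}\ \le\ \omega\ \le\ \omega_1:=\frac{5\sqrt{n/p}}{\mu\sqrt m}\ \le\ \frac{\phi}{8n^2},
$$

where the last inequality uses the width assumption.

**Free neurons.** By (6), neuron $r$ is free if $|\langle\bar w_r,x_j\rangle|>n\omega_1$ for all $j$. This condition fails with probability at most $n^2\omega_1\le1/8$. By Chernoff's bound, it fails for at most $2mn^2\omega_1$ neurons, except with probability $e^{-mn^2\omega_1/3}\le p/4$.

**A criterion for pinning.** Choose $i$ with $|q_i|=\omega$ and let $a=\operatorname{sign}q_i$. Define

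$$
\zeta_q(w)=\langle w,x_i\rangle-a\sum_{j\ne i}\mathbb 1\{\langle w,x_j\rangle>0\}\,q_j\langle x_i,x_j\rangle .
$$

Suppose that

$$
a_r=a,\qquad|\langle\bar w_r,x_j\rangle|>n\omega\quad(j\ne i),\qquad0<\zeta_q(\bar w_r)<\omega.\tag{7}
$$

By (6), the pre-activations with $j\neq i$ keep their signs, and

$$
\langle w_r^*,x_i\rangle=\zeta_q(\bar w_r)-\theta_{ri}\omega .
$$

A positive left side forces $\theta_{ri}=1$, which makes the right side negative. A negative left side forces $\theta_{ri}=0$, which makes the right side positive. So both sides vanish, and $0<\theta_{ri}<1$. For nonzero $z\in N_r$, (6) now gives

$$
P(z)=\mu\omega\big(\sigma(\langle z_r,x_i\rangle)-\theta_{ri}\langle z_r,x_i\rangle\big)>0 .
$$

Hence neuron $r$ is pinned.

**A union bound.** The vector $q$ depends on the anchor, so we use a net. Fix an index $i$, a sign $a$, a scale $\bar\omega=2^k\omega_0\le\omega_1$ with $k\ge0$, and a vector $\hat q\in\frac{\bar\omega}{2n}\{-4n,\dots,4n\}^n$. Call neuron $r$ *good* if

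$$
a_r=a,\qquad|\langle\bar w_r,x_j\rangle|>2n\bar\omega\quad(j\ne i),\qquad\bar\omega/4\le\zeta_{\hat q}(\bar w_r)\le3\bar\omega/4 .
$$

Write $\bar w_r=\eta x_i+w^\perp$ with $w^\perp\perp x_i$. For $j\ne i$, the Gaussian variable $\langle w^\perp,x_j\rangle$ has standard deviation at least $\phi$. With probability at least $1/2$, all of these variables exceed $4n\bar\omega$ in absolute value.

Fix such a $w^\perp$. For $|\eta|\le2n\bar\omega$, the second condition holds and the indicators in $\zeta_{\hat q}$ do not depend on $\eta$. The third condition then holds on an interval of length $\bar\omega/2$ inside $[-2n\bar\omega,2n\bar\omega]\subset[-\frac14,\frac14]$. The density of $\eta$ exceeds $1/3$ there. So each neuron is good with probability at least $\bar\omega/24$.

By Chernoff's bound, at least $m\bar\omega/48$ neurons are good, except with probability $e^{-m\bar\omega/192}$. For large $C_0$, the total failure probability over the net is at most

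$$
2n(8n+1)^n\sum_{k\ge0}e^{-2^km\omega_0/192}\le p/4 .
$$

For the actual $q$, choose $\bar\omega\le\omega<2\bar\omega$ and $\|q-\hat q\|_\infty\le\bar\omega/(4n)$. Then $|\zeta_q-\zeta_{\hat q}|<\bar\omega/4$, so every good neuron satisfies (7). At least $m\omega_0/48$ neurons are therefore pinned. ∎

### A.4 Proof of Lemma 4

We use the volume argument familiar from billiards. The energy $\frac12\|\dot W\|^2+cL$ does not increase. So solutions from a ball $\mathcal B$ in phase space stay in a ball $\mathcal B'$ and move with speed at most some $M$.

Outside $\Sigma$, solutions are locally unique in both time directions. Indeed, the vector field is affine in each cell. On a single kink, the velocity $\dot W$ is continuous and transversal, so the solution crosses at once. Let $\Omega_t$ be the open set of initial states that avoid $\Sigma$ on $[0,t]$. The flow $\Phi_t$ is injective on $\Omega_t$, and each of its orbits crosses finitely many kinks by time $t$.

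In a cell, the divergence is $-\operatorname{tr}B\ge-C$. At a crossing with normal $\nu$ and one-sided vector fields $F^\pm$, the derivative of the flow is multiplied by

$$
I+\frac{(F^+-F^-)\nu^\top}{\langle\nu,F^-\rangle}.
$$

Only the acceleration jumps, while $\nu$ has only position components. So this matrix has determinant one. Consequently $|\Phi_t(A)|\ge e^{-Ct}|A|$ for measurable $A\subset\Omega_t$, and preimages of null sets are null.

The set $\Sigma$ is a finite union of subspaces of codimension two. Its $\varepsilon$-neighborhood therefore satisfies $|\Sigma_\varepsilon\cap\mathcal B'|=O(\varepsilon^2)$. Let $A\subset\mathcal B$ consist of the states at distance more than $\varepsilon_0$ from $\Sigma$ that reach $\Sigma$ by time $T$. For $\varepsilon<\varepsilon_0$, each of them spends time at least $\varepsilon/M$ in $\Sigma_\varepsilon$ before arriving. By Fubini's theorem,

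$$
\frac{\varepsilon}{M}|A|\le\int_0^T\big|\mathcal B\cap\Omega_t\cap\Phi_t^{-1}(\Sigma_\varepsilon)\big|\,dt\le Te^{CT}O(\varepsilon^2).
$$

Letting $\varepsilon\to0$ gives $|A|=0$. A countable union over $\mathcal B$, $T$ and $\varepsilon_0$ completes the proof. ∎

### A.5 Proof of Lemma 5

Let $H=\frac12\|\dot z\|^2+U$. Then $H>0$, $H\to0$ and $\|z\|\le H/\kappa$. The hypotheses give

$$
\dot H\ge-b'\|\dot z\|^2-\frac{\epsilon}{\kappa}H,\qquad 
\frac{d}{dt}\langle z,\dot z\rangle\ge\|\dot z\|^2-U-\frac{b'}{\kappa}\|\dot z\|H.\tag{8}
$$

Set $\tilde H=H+\frac{2b'}3\langle z,\dot z\rangle$, so that $\tilde H=H(1+O(\|\dot z\|))$. For large $t$, it is positive and satisfies

$$
\dot{\tilde H}\ge-\tfrac{2b'}3H-C(\epsilon+\|\dot z\|)H\ge-\Big(\tfrac{2b'}3+C'(\epsilon+\|\dot z\|)\Big)\tilde H .
$$

Since $\epsilon+\|\dot z\|$ is integrable, $H\ge\kappa''e^{-2b't/3}$ for some $\kappa''>0$.

Now let $R(t)=\exp(-\kappa^{-1}\int_t^\infty\epsilon)$, which increases to $1$. The first inequality in (8) gives $\frac{d}{dt}(RH)\ge-b'\|\dot z\|^2$. Integrating to infinity yields $b'\int_t^\infty\|\dot z\|^2\ge R(t)H(t)$. ∎

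### A.6 Proof of Lemma 6

Let $\gamma=\rho_{HB}/2$. By the energy identity in A.2,

$$
E(t):=\tfrac12\|\dot u\|^2+c(L-L^*)=b\int_t^\infty\|\dot u\|^2\ge0 .
$$

**Upper bound.** Let $V=E+2\gamma\langle u,\dot u\rangle+\gamma^2\|u\|^2$. When we differentiate using Lemma 1, the terms in $P$ cancel:

$$
\dot V+2\gamma V=-(b-3\gamma)\|\dot u+\gamma u\|^2-2\gamma cQ+\gamma^2(b-\gamma)\|u\|^2 .
$$

The right side is non-positive by (4) and $Q\ge\frac\mu2\|u\|^2$. Thus $V\le Ce^{-2\gamma t}$.

Since $V$ need not be positive, we integrate before drawing a conclusion about $E$. With $I(t)=\int_t^\infty E$, integration gives

$$
I(t)+\gamma^2\int_t^\infty\|u\|^2\le\gamma\|u(t)\|^2+Ce^{-2\gamma t}.
$$

In particular both integrals are finite. On the other hand,

$$
\gamma\|u(t)\|^2\le2\gamma\int_t^\infty\|u\|\|\dot u\|\le\gamma^2\int_t^\infty\|u\|^2+\frac{E(t)}b .
$$

Together these give $\dot I=-E\le-bI+Ce^{-2\gamma t}$. As $b>2\gamma$, we get $I=O(e^{-2\gamma t})$. Since $E$ is non-increasing,

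$$
c\operatorname{err}(t)\le E(t)\le I(t-1)=O(e^{-2\gamma t}).
$$

The Cauchy–Schwarz inequality on unit intervals also shows that $\|\dot u\|$ is integrable.

**Lower bound on $E$ when $2b^2\le9c\mu$.** Let neuron $r$ be pinned, and set

$$
z=\Pi_{N_r}u,\qquad\xi=c\,\Pi_{N_r}g,\qquad U=c\langle\Delta,\psi(z)\rangle+c\mu\langle W-\bar W,z\rangle .
$$

Then $\ddot z+b\dot z+\xi=0$. By (2), $\langle\xi,z\rangle=U$ and $|\dot U-\langle\xi,\dot z\rangle|\le C\|\dot u\|\|z\|$. Moreover $U=cP(z)+O(\|u\|\|z\|)$, which is comparable to $\|z\|$ because the neuron is pinned.

If $(z,\dot z)=0$, the state lies in $\Sigma$. By Lemma 4, this never happens for almost every initial state. Lemma 5 then gives $E\ge\kappa e^{-2bt/3}=\kappa e^{-2\gamma t}$.

**Lower bound on $E$ when $2b^2>9c\mu$.** Restricted to the free neurons, $J_\theta$ is a fixed linear map near $W^*$. Its domain has dimension greater than $n$, so its kernel contains a unit vector $\nu$. We choose $\nu$ as a function of the set of free neurons and their gates, so only finitely many vectors $\nu$ occur.

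For large $t$, the function $\chi=\langle W-\bar W,\nu\rangle$ solves $\ddot\chi+b\dot\chi+c\mu\chi=0$. The roots are $-\gamma$ and $-(b-\gamma)$, with $\gamma<b-\gamma$. If the coefficient of $e^{-\gamma t}$ vanishes, then $\dot\chi+(b-\gamma)\chi=0$ at all large integer times. This places the state in one of finitely many fixed affine hyperplanes, which Lemma 4 excludes for almost every initial state. Hence $E\ge b\int_t^\infty\dot\chi^2\ge\kappa e^{-2\gamma t}$.

**From energy to loss.** We have $\dot E=-b\|\dot u\|^2=-2bE+2bc(L-L^*)$. So for any $T>0$,

$$
c\operatorname{err}(t)\ge E(t+T)-e^{-2bT}E(t)\ge\big(\kappa e^{-2\gamma T}-Ce^{-2bT}\big)e^{-2\gamma t}.
$$

Since $\gamma<b$, the bracket is positive for a large fixed $T$. ∎

### A.7 Proof of Theorem 2

Put $\gamma=\sqrt\alpha$, so that $b=2\gamma$ and $c=1+\gamma h$. Define

$$
v=Y+\gamma u,\qquad k=g-\alpha u,\qquad Q_\alpha=Q-\tfrac\alpha2\|u\|^2\ge0 .
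$$

System (3) becomes

$$
\dot u=v-(\gamma+h\alpha)u-hk,\qquad\dot v=-\gamma v-k.\tag{9}
$$

As in the analysis of triple momentum [Van Scoy et al., 2018], we subtract a quadratic from the loss. Let

$$
V=L-L^*-\tfrac\alpha2\|u\|^2+\tfrac12\|v\|^2=P+Q_\alpha+\tfrac12\|v\|^2 .
$$

By Lemma 1, $\langle k,u\rangle=P+2Q_\alpha$. With (1) and (9), this gives

$$
\dot V+2\gamma V=(\gamma-h\alpha)P-2h\alpha Q_\alpha-h\|k\|^2 .
$$

At each time, either $P=0$ or $\|k\|\ge\kappa_0/2$. Since $P\to0$, we eventually have $3\gamma|P|\le\frac h2\|k\|^2$, however small $h>0$ is. Also $0<\gamma-h\alpha<\gamma$. Hence, after some time $t_0$,

$$
\dot V+2\gamma V\le-2\gamma|P|-\tfrac h2\|k\|^2.\tag{10}
$$

Whenever $V<0$, we have $|P|\ge|V|$, so (10) gives $\dot V\le0$. A negative value of $V$ would therefore contradict $V\to0$. Thus $V\ge0$ after $t_0$. Integrating (10) gives

$$
V=O(e^{-2\gamma t}),\qquad\int_{t_0}^\infty e^{2\gamma t}\|k\|^2dt<\infty .
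$$

It follows that $\{\tau\ge t:P(u(\tau))\ne0\}$ has measure $O(e^{-2\gamma t})$. Since $P(u(\cdot))$ is Lipschitz, $|P|=O(e^{-2\gamma t})$. Then $Q_\alpha+\frac12\|v\|^2=V-P=O(e^{-2\gamma t})$.

By (9), the function $\tilde u=e^{\gamma t}u$ satisfies

$$
\dot{\tilde u}=-h\alpha\tilde u+e^{\gamma t}v-he^{\gamma t}k .
$$

The forcing is a bounded function plus a square integrable one, and $h\alpha>0$. So $\tilde u$ is bounded. Therefore

$$
|L-L^*|\le|P|+Q_\alpha+\tfrac\alpha2\|u\|^2=O(e^{-2\gamma t}).
$$

Finally, let neuron $r$ be pinned and let $z=\Pi_{N_r}u$. By (2), $\langle g,z\rangle=P(z)+O(\|u\|\|z\|)\ge\kappa\|z\|$. Since $Y\to0$, eventually

$$
\tfrac{d}{dt}\tfrac12\|z\|^2=\langle z,Y-hg\rangle\le-\tfrac{h\kappa}2\|z\| .
$$

So $z$ reaches zero in finite time and stays there. ∎

### A.8 Proof of Theorem 3

**For almost every anchor, each neuron of each local minimizer is free or pinned.** This is a case of generic strict complementarity [Drusvyatskiy et al., 2016], and we prove it directly.

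At a local minimizer, $P\ge0$. Suppose $P(z)=0$ for a nonzero $z\in N_r$. For small $\varepsilon>0$, consider the points whose pre-activations have the same signs in $\{-,0,+\}$ as those of $W^*+\varepsilon z$. They form a relatively open cone in a subspace $S$, and $W^*$ lies in its closure. On that closure, $L$ agrees with a quadratic

$$
L_S(W)=\tfrac12\|JW-y\|^2+\tfrac\mu2\|W-\bar W\|^2,
$$

where $J$ depends only on the sign pattern.

For $u\in S$ near $\varepsilon z$, we have $P(u)=\langle\nabla L_S(W^*),u\rangle$. This linear function has a local minimum at $\varepsilon z$, so it vanishes on $S$. Hence $W^*$ minimizes $L_S$ over $S$. That minimizer is an affine function of $\bar W$ with range $S$. But $W^*$ lies on a kink that does not contain $z$, and hence does not contain $S$. So $\bar W$ lies in one of finitely many affine hyperplanes. This has probability zero.

**The lower bound.** By the above and Lemma 3, $W^*$ has $K\ge1$ pinned neurons and all others are free. Let $N=\bigoplus_rN_r$. Since $P$ is a sum over neurons, it is positive on $N\setminus\{0\}$. By Lemma 4, we may assume that the solution avoids $\Sigma$.

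Suppose the stated limsup is not positive. The energy $E=\frac12\|\dot u\|^2+c(L-L^*)$ satisfies

$$
\dot E\le-b\|\dot u\|^2=-2bE+2bc(L-L^*).
$$

It is non-increasing and $L\to L^*$, so $E\ge0$. As $\rho'<2b$, we obtain

$$
b\int_t^\infty\|\dot u\|^2\le E(t)=o(e^{-\rho't}).\tag{11}
$$

In particular $\dot u\to0$, and $\|u\|+\|\dot u\|$ is integrable.

Write $z=\Pi_Nu$ and $u^\perp=u-z$. Near $W^*$, the restriction of $J_\theta$ to $N^\perp$ is a fixed map $J_0$. Since $W^*$ is critical, $\Pi_{N^\perp}g=O(\|u\|)$. Equation (5) then gives $\|\ddot u^\perp\|\le C(\|u\|+\|\dot u\|)$.

Set $\tilde\Delta=c\Delta+\sqrt s\,J_0\dot u^\perp$. It tends to $c\Delta^*$ and has an integrable derivative. Projecting (5) on $N$ gives $\ddot z+B\dot z+\xi=0$, where

$$
B=(b+\mu\sqrt s)I+\sqrt s\,\Pi_NJ_\theta^\top J_\theta\Pi_N,\qquad\xi=\Pi_N\big(J_\theta^\top\tilde\Delta+c\mu(W-\bar W)\big).
$$

Only $K$ neurons contribute to $J_\theta\Pi_N$, so its squared Frobenius norm is at most $nK/m$. Thus $\|B\|\le\frac32\rho'$.

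Take $U=\langle\tilde\Delta,\psi(z)\rangle+c\mu\langle W-\bar W,z\rangle=cP(z)+o(\|z\|)$. By (2), the hypotheses of Lemma 5 hold with $\epsilon=C(\|u\|+\|\dot u\|)$. The lemma gives $\int_t^\infty\|\dot z\|^2\ge\kappa e^{-\rho't}$, which contradicts (11). ∎
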